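\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,a4wide,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{clm}[thm]{Claim}
\newcommand\cB{{\mathcal B}}
\newcommand\cC{{\mathcal C}}
\newcommand\cF{{\mathcal F}}
\newcommand\Z{{\mathbb Z}}

\title{Smart elements in 3-connected and highly connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One vertex of an $n$-vertex graph is defective. We ask connected sets of vertices non-adaptively, and every vertex has to identify the defective from the answers to the queries containing it. This problem is due to Tapolcai et al. Gerbner and Vizer showed that for the complete graph the optimal number of queries is $(1+o(1))\log_{3/2}n$, and asked about other underlying graphs.

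We prove that the optimum is $(1+o(1))\log_{3/2}n$ for every sequence of graphs whose vertex connectivity tends to infinity, however slowly. Under the same assumption we find completely separating families of $(1+o(1))\log_2 n$ connected sets. We also prove that $O(\log n)$ queries let every vertex identify the defective in every 3-connected graph, while a 2-connected graph may need linearly many.
\end{abstract}

\section{Introduction}

\subsection{The models, basic definitions}

Let $G$ be a connected simple graph on a set $V$ of $n$ vertices, exactly one of which is \textit{defective}. A non-empty subset of $V$ is \textit{connected} if it induces a connected subgraph. A \textit{query} is a connected set, and its answer tells whether it contains the defective. The family $\cF$ of queries is chosen in advance. The vertices are \textit{smart} in the sense of Gerbner and Vizer \cite{GV}: each of them learns the answers to the queries it belongs to. We keep their numbering of the models.

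\begin{defn} \

$\bullet_0$ $\cF$ is \textbf{separating} if for any $y\ne z$ some query contains exactly one of $y,z$. Then somebody who sees all the answers can find the defective.

$\bullet_1$ $\cF$ solves \textbf{Model 1}, or is \textbf{completely separating}, if for any $y\neq z$ some query contains $y$ but not $z$. Then each vertex learns whether it is defective.

$\bullet_2$ $\cF$ solves \textbf{Model 2} if for any $x$ and any $y\ne z$ some query contains $x$ and exactly one of $y,z$. Here $x$ may equal $y$ or $z$. Then each vertex learns which vertex is defective.

\noindent The smallest sizes of such families of connected sets are $m_0(G)\le m_1(G)\le m_2(G)$.
\end{defn}

Model 2 is the node failure localization problem of Tapolcai et al.~\cite{T1,T2}, in which the nodes of an optical network locate a failure by watching the monitoring trails that pass through them.

\subsection{Earlier results}

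In the complete graph every non-empty set can be asked. We have $m_0(K_n)=\lceil\log_2n\rceil$ and
\begin{equation}\label{complete}
m_1(K_n)=(1+o(1))\log_2 n,\qquad m_2(K_n)=(1+o(1))\log_{3/2}n.
\end{equation}
The first formula is due to Spencer \cite{Sp}. The second is the main theorem of \cite{GV}. It rests on the results of Frankl and F\"uredi \cite{FF} and Tolhuizen \cite{To} about cancellative families, and it improved the lower bound $1.62088\log_2n$ of \cite{T1,T2}. Tapolcai et al.\ also treated some particular networks. Gerbner and Vizer asked whether their methods and models can be carried over to an underlying graph. Their sequel \cite{GV2} goes in a different direction, that of several defectives.

Connected queries have mostly been studied with a central observer. Harvey et al.~\cite{HPWYC} found defective edges using edge-disjoint spanning trees. Cheraghchi et al.~\cite{CKMS} and Spang and Wootters \cite{SW} obtained nearly optimal bounds under mixing or expansion assumptions. Connectivity conditions under which failed nodes can be identified at all are given in \cite{MHSTL}. If the connectivity is at least a large multiple of $\log n$, then a random half of the vertices is connected with high probability \cite{CGGHK}, and random queries give $m_2(G)=O(\log n)$. We do not know of an earlier logarithmic bound that assumes only constant vertex connectivity.

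\subsection{New results}

Our first theorem says that a large constant connectivity makes the underlying graph almost irrelevant.

\begin{thm}\label{sharp}
For every $\varepsilon>0$ there is $k$ such that every $k$-connected graph $G$ on $n$ vertices satisfies
$$(1-\varepsilon)\log_{3/2}n\le m_2(G)\le(1+\varepsilon)\log_{3/2}n$$
and
$$\log_2n\le m_0(G)\le m_1(G)\le(1+\varepsilon)\log_2n.$$
\end{thm}

The second one determines how much connectivity is needed for the logarithmic order.

\begin{thm}\label{three}
There is an absolute constant $c$ such that $m_2(G)\le c\log_2n$ for every 3-connected graph $G$ on $n$ vertices.
\end{thm}

The number 3 is best possible, even if the minimum degree and the edge connectivity are large. Arrange $r\geq3$ copies of $K_{d+1}$ in a ring so that consecutive copies share one vertex. This graph is 2-connected and has $n=rd$ vertices. A connected set meets the $r$ shared vertices in a cyclic interval, so it separates at most two consecutive pairs of them. Hence $m_0(G)\ge n/(2d)$. On the other hand $m_2(G)\le 2(n-1)$ for every connected graph, since we can ask both sides of every edge of a spanning tree.

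The usual way to make an arbitrary query connected is to add a connected dominating set to it \cite{WXMT}, or a spanning tree in the case of edges \cite{HPWYC}. This alone cannot prove our theorems. Take a large clique and, for each of its $k$-subsets, add a vertex adjacent to exactly that subset (compare \cite{CGK}). The graph is $k$-connected, but a connected dominating set omits at most $k-1$ vertices of the clique. So for fixed $k$ this approach needs $\Omega(n^{1/k})$ queries. We will instead dominate a sequence of sets of geometrically growing size, and spend a bounded number of queries on each.

\medskip

\textbf{Structure of the paper.} Section 2 lists the known results we use. In Section 3 we build connected sets with small overlap that contain or dominate a given set. In Section 4 we use them to give the vertices addresses of almost optimal length. In Section 5 we turn the addresses into queries and prove the two theorems. Section 6 contains open problems.

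\section{Graph theory background}

A $k$-connected graph has more than $k$ vertices. A set $B$ \textbf{dominates} a vertex if it contains that vertex or one of its neighbors. We write $\partial D$ for the set of vertices outside $D$ with a neighbor in $D$. In a rooted tree every vertex is an ancestor and a descendant of itself. We freely use Menger's theorem and its fan version, Tur\'an's theorem and the integrality of maximum flows. We need four further results.

\medskip

\noindent$\bullet$ A vertex set $U$ is \textbf{$t$-element-connected} if any two of its vertices are joined by $t$ paths that share no edge and no vertex outside $U$.

\begin{thm}[Hind, Oellermann \cite{HO}; see also \cite{CS,CK}]\label{HO}
If $U$ is $t$-element-connected in $H$ and the edge $e$ has no end in $U$, then $U$ is $t$-element-connected in $H-e$ or in $H/e$.
\end{thm}

\noindent$\bullet$ The next two theorems provide trees.

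\begin{thm}[Kriesell \cite{Kr}]\label{Kr}
Suppose that all degrees of a multigraph are even, and every edge cut separating two vertices of $U$ has at least $2t$ edges. Then there are $t$ edge-disjoint trees, each containing $U$.
\end{thm}

\begin{thm}[see Kleitman, West \cite{KW}]\label{KW}
A connected simple graph of minimum degree at least 3 has a spanning tree in which at least a quarter of the vertices are leaves.
\end{thm}

\noindent$\bullet$ The last one bounds the density of graphs without highly connected parts.

\begin{thm}[Mader; see {\cite[Theorem 1.4.3]{Di}}]\label{Ma}
For $k\ge1$, a simple graph of average degree at least $4k$ has a $(k+1)$-connected subgraph.
\end{thm}

\section{Backbones}

\begin{defn}
Let $h<t$. A \textbf{system} is a list of $t$ connected sets, not necessarily distinct, called \textbf{backbones}. Its \textbf{core} is the set of vertices that lie in more than $h$ of them. A tuple $(k,t,h,C,R)$ of positive integers is \textbf{admissible} if for every $k$-connected graph $H$ and every non-empty $U\subseteq V(H)$ there are

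(A1) a system whose backbones all contain $U$, with a core of size at most $C|U|$, and

(A2) a system whose backbones all dominate $U$, with a core of size at most $|U|/R+C$.
\end{defn}

\begin{prop}\label{adm} \

a) For all $t\ge4$ and $R$ there is $k\ge3$ such that $(k,t,3,t+1,R)$ is admissible.

b) For every $R$ there is $t$ such that $(3,t,t-1,4,R)$ is admissible.
\end{prop}

The proposition will follow from three lemmas.

\begin{lemma}\label{steiner}
If $H$ is $t$-connected and $\emptyset\ne U\subseteq V(H)$, then there are $t$ connected sets containing $U$ such that at most $(t+1)|U|$ vertices lie in more than two of them.
\end{lemma}

\begin{lemma}\label{dom3}
For every $R$ there is $t$ with the following property. If $H$ is 3-connected and $\emptyset\ne U\subseteq V(H)$, then there are at most $t$ connected sets, each dominating $U$, whose intersection has size at most $|U|/R$.
\end{lemma}

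\begin{lemma}\label{spider}
For all $t$ and $0<\gamma\le1$ there is $k$ with the following property. If $H$ is $k$-connected and $\emptyset\ne U\subseteq V(H)$, then there are a set $W$ of size at most $\gamma|U|+1$ and, for every $u\in U\setminus W$, a list of $t$ paths from $u$ to $W$, such that each vertex outside $W$ occurs at most once as an inner vertex in all these lists together.
\end{lemma}

Note that a path with no inner vertex may be repeated in a list.

\subsection{Proofs about backbones}

\begin{proof}[Proof of Lemma \ref{steiner}]
We may assume $|U|\ge2$. Subdivide the edges inside $U$, and apply Theorem \ref{HO} as long as there is an edge with no end in $U$. The remaining vertices outside $U$ correspond to disjoint connected sets $D_1,D_2,\dots$ of the subdivided graph, which avoid $U$. Their neighborhoods in the final graph are sets $e_i\subseteq U\cap\partial D_i$, and we discard the empty ones. Every bipartition of $U$ is crossed by at least $t$ of the $e_i$, where a set \textit{crosses} if it meets both sides.

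We trim the sets $e_i$ one by one, in the manner of sparse certificates \cite{NI,CX}. Call two vertices of $U$ \textit{$j$-equivalent} if every bipartition separating them is crossed by at least $j$ of the sets trimmed so far. This is an equivalence relation. To trim $e_i$, retain one of its vertices from each $t$-class it meets, and call the result $e_i'$. A bipartition crossed by fewer than $t$ trimmed sets at the end never splits a $t$-class. So it is crossed by $e_i'$ whenever it is crossed by $e_i$, a contradiction. Thus every bipartition is crossed by at least $t$ trimmed sets.

Suppose that $e_i'$ meets $n_j$ of the $j$-classes just before it is added, so $n_0=1$ and $n_t=|e_i'|$. Vertices of $e_i'$ that were $(j-1)$-equivalent become $j$-equivalent. Hence the number of $j$-classes drops by at least $n_j-n_{j-1}$. Summing over $1\le j\le t$ and over $i$ gives $\sum_i(|e_i'|-1)\le t|U|$.

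Whenever $|e_i'|\ge2$, take a tree whose leaf set is $e_i'$ and whose other vertices lie in $D_i$. In the union $Q$ of these trees, every edge cut separating $U$ has at least $t$ edges, and all but at most $t|U|$ vertices outside $U$ have degree two. Double the edges of $Q$, apply Theorem \ref{Kr}, and prune the $t$ trees until all their leaves are in $U$. A vertex outside $U$ of degree two in $Q$ lies in at most two of them. After removing the subdividing vertices, the vertex sets of the trees are as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dom3}]
Start with the three sets given by Lemma \ref{steiner}. Their intersection has size at most $4|U|$. Let $X$ be the intersection of the sets chosen so far, and suppose $|X|>|U|/R$. If $|X|\le3$, we finish by adding the sets $V(H)\setminus\{v\}$ for $v\in X$. Otherwise we find a connected set that dominates $U$ and omits at least $|X|/(32R+4)$ vertices of $X$. The number of such steps is then bounded in terms of $R$.

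Join two vertices of $X$ if there is a path between them with no inner vertex in $X$. This graph is connected, and by the fan theorem its minimum degree is at least 3. By Theorem \ref{KW} it has a spanning tree with a set $Y_0$ of at least $|X|/4$ leaves. For each $u\in U\setminus X$ choose a pair of distinct vertices of $X$ that can be reached from $u$ by paths with no inner vertex in $X$. There are at most $4R|Y_0|$ such pairs. By Tur\'an's theorem some $Y\subseteq Y_0$ of size at least $|Y_0|/(8R+1)$ contains none of them.

As $Y$ consists of leaves, $X\setminus Y$ lies in one component of $H-Y$, and this component dominates $Y$. By the choice of $Y$ it also contains $U\setminus X$.
\end{proof}

The paths in Lemma \ref{spider} form spiders. Related decompositions and ball growing arguments are used in single-source network design \cite{ChK,CK2}.

\begin{proof}[Proof of Lemma \ref{spider}]
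Put
$$\delta=\frac\gamma3,\qquad \eta=\frac{\delta}{4t},\qquad s=\Big\lceil\frac8{\delta^2\eta}\Big\rceil,\qquad k=\Big\lceil\frac{24ts}{\delta\eta}\Big\rceil.$$
If $|U|<s$, let $W=\{w\}$ be any singleton. Choose $t$ neighbors of each $u\in U\setminus W$, all distinct and different from $w$. A fan from $w$ to the chosen vertices provides the paths. From now on let $|U|\ge s$.

\begin{clm}\label{frac}
For each $u\in U$ one can choose a random vertex $v_u$, a random vertex $u'\in U$, and random paths from $u$ to $v_u$ and from $v_u$ to $u'$, possibly of length zero, such that

$\bullet_1$ each of $v_u$ and $u'$ takes any given value with probability at most $1/s$, and

$\bullet_2$ every vertex is, in expectation, an inner vertex of at most $6s/k$ of the $2|U|$ paths.
\end{clm}

\begin{proof}[Proof of Claim \ref{frac}]
The distributions satisfying $\bullet_1$ form a polytope. By the minimax theorem it is enough to consider non-negative vertex weights $c$ of sum 1, and to find such a distribution for which the inner vertices of the paths have total weight at most $6s/k$.

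Let $d(u,v)$ be the least weight of the inner vertices of a path from $u$ to $v$. By Menger's theorem $d(u,v)\le1/k$. Let $S(v)$ consist of $s$ vertices of $U$ closest to $v$, and put $\rho(v)=\max_{u\in S(v)}d(u,v)$. Let $r_u$ be the least $r$ for which at least $s$ vertices $v$ satisfy both $d(u,v)\le r$ and $\rho(v)\le r$. Choose $v_u$ uniformly among these vertices, choose $u'$ uniformly in $S(v_u)$, and use paths of least weight. Then $\bullet_1$ holds, and the total weight is at most $2\sum_u r_u$. We show that $\sum_ur_u\le3s/k$.

Call $u\in U$ \textit{central} if $\max_vd(u,v)<r_u$. Suppose there are at least $s$ central vertices, and let $u$ be the one with the largest $\tau=\max_vd(u,v)$. Then $\rho(v)\le\tau$ for every $v$, so $r_u\le\tau$, a contradiction. Since every $r_u$ is at most $1/k$, the central vertices contribute at most $s/k$.

Let $u$ be non-central and $0\le\tau<r_u$. The set
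$$\{v\ne u:\ d(u,v)\le\tau<d(u,v)+c(v)\}$$
separates $u$ from a vertex at distance at least $r_u$, so it has at least $k$ elements. Fewer than $s$ of them have $\rho(v)\le\tau$. The others satisfy $d(u,v)<\rho(v)$, and hence $u\in S(v)$. Integrating over $\tau$ gives
$$(k-s)r_u\le\sum_{v:\,u\in S(v)}c(v).$$
So the non-central vertices contribute at most $s/(k-s)\le2s/k$.
\end{proof}

Call $v$ \textit{popular} if $\sum_u\Pr(v_u=v)>\eta$. There are at most $|U|/\eta$ popular vertices. Let the walk $Q_u$ be the first path of $u$ if $v_u$ is popular, and the concatenation of its two paths otherwise. Then $Q_u$ ends in $U$ or at a popular vertex, and each end has probability at most $2/s$.

Put $\pi(w)=\delta$ for $w\in U$, and $\pi(w)=\delta\eta$ for popular $w\notin U$. Select each of these vertices independently with probability $\pi(w)$, and let $W_0$ be the selected set. Its expected size is at most $2\delta|U|$. For every $u$ and every walk $Q$ ending at some $w\in W_0$, send a flow of value $2t\Pr(Q_u=Q)/\pi(w)$ from $u$ along $Q$. Whatever $W_0$ is, the total flow through a vertex as an inner vertex of the walks is at most
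$$\frac{2t}{\delta\eta}\cdot\frac{6s}k+\frac{2t}\delta\cdot\eta\le1.$$
The second term accounts for the walks whose two paths are joined at this vertex. In that case the vertex is not popular and the walk ends in $U$.

The amount sent from $u$ has mean $2t$ and variance at most $4t^2\cdot\frac2s\cdot\frac1{\delta\eta}$. By Chebyshev's inequality it is below $t$ with probability at most $8/(s\delta\eta)\le\delta$. Let $W$ consist of $W_0$ and the vertices $u$ for which this happens, and fix an outcome with $|W|\le3\delta|U|=\gamma|U|$. Now every $u\in U\setminus W$ can send $t$ units to $W$, with at most one unit passing through each vertex outside $W$. This is a single-commodity flow problem, in which $u$ supplies its units from a separate copy of itself. An integral solution gives the paths.
\end{proof}

\begin{proof}[Proof of Proposition \ref{adm}]
Part b) follows from Lemma \ref{steiner}, applied with three sets, and Lemma \ref{dom3}. We repeat sets to make the two lists equally long.

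For a), take $k\ge t$ as in Lemma \ref{spider} with $\gamma=1/((t+1)R)$. Lemma \ref{steiner} gives (A1). For (A2), take $W$ and the paths from Lemma \ref{spider}. The set $W$ is non-empty, so we can apply Lemma \ref{steiner} to it. To the $i$th set obtained, add the inner vertices of the $i$th path of every list. These $t$ sets are connected and dominate $U$. A vertex that lies in more than three of them was in more than two before the addition. So there are at most $(t+1)|W|\le|U|/R+t+1$ such vertices.
\end{proof}

\section{Addresses}

\begin{defn}
A \textbf{round} consists of a system $\cB$ and a labeling $f:V\to\Z_q$ with the following property: from every vertex there is a path, on which $f$ is constant, to a vertex dominated by all backbones of $\cB$. The round \textbf{splits} $y$ and $z$ if $f(y)\ne f(z)$ and neither vertex is in the core of $\cB$.
\end{defn}

In a round, $B\cup f^{-1}(I)$ is connected for every $B\in\cB$ and $I\subseteq\Z_q$. All rounds are fixed in advance, and the labels of a vertex form its address.

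\begin{prop}\label{rounds}
Let $k,M\ge3$ and $q\ge\max\{8(C+1),2M\}$ be integers, and put $K=q^{M-2}$ and $R=24MK^M$. Suppose that $(k,t,h,C,R)$ is admissible. Then every $k$-connected graph $G$ on $n$ vertices has a set $E$ of at most $2C+1$ vertices and at most
$$\frac{M+4}{M-2}\log_qn+M^2+4M$$
rounds such that any two vertices outside $E$ are split by some round.
\end{prop}

The idea is to cut a spanning tree into finer and finer cells, and to let the address of a vertex describe its cells. The trouble is that only the part of an address before the vertex first enters a core is guaranteed to be readable. That part must not be a prefix of another address. We therefore let such a vertex announce that its address stops. A set of vertices whose neighbors all make the same announcement may be forced to repeat it. Such a set cancels the announcement by planting a parity error in an earlier part of its address.

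\subsection{Two preparatory lemmas}

Fix a spanning tree $T$ of $G$ with root $o$, and order the children of every vertex. The words parent, ancestor and descendant refer to $T$ unless we say otherwise. Let $T^*$ be the usual binary representation of $T$: the $T^*$-parent of $v\neq o$ is its preceding sibling if it has one, and its parent otherwise. For $o\in X\subseteq V$, delete the edge of $T^*$ above each vertex of $X\setminus\{o\}$. The resulting components are the \textbf{$X$-cells}, and $X$ is the set of their top vertices. Let $A(X)$ consist of $o$ and the parents of the vertices of $X\setminus\{o\}$.

\begin{lemma}\label{cells} Let $\Delta$ be a positive integer.

a) If $v\ne o$ and the parent of $v$ is not in $A(X)$, then $v$ and its parent lie in the same $X$-cell.

b) For every $Y\subseteq V$ there is $X\ni o$ with $|X|\le1+|Y|/\Delta$ such that each $X$-cell contains fewer than $2\Delta$ vertices of $Y$, and each vertex of $A(X)\setminus\{o\}$ is an ancestor of the parent of some vertex of $Y$.

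c) If each $X$-cell contains fewer than $2\Delta$ vertices of $X'\ni o$, then the $X'$-cells can be given names from a set of size $2\Delta$ so that $X'$-cells meeting the same $X$-cell have different names.
\end{lemma}

\begin{proof}
In a), neither $v$ nor any of its siblings is in $X$, so no edge of the $T^*$-path from $v$ to its parent is deleted.

For b), repeatedly cut off the subtree of a lowest vertex $w\neq o$ whose remaining $T^*$-subtree contains at least $\Delta$ vertices of $Y$. Since $T^*$ is binary, each cell contains at most $2(\Delta-1)+1$ of them. All $T^*$-descendants of $w$ are proper descendants of the parent of $w$, which gives the last assertion.

For c), name the $X'$-cells in order of the $T^*$-depth of their tops. Suppose that an $X'$-cell $P$ meets an $X$-cell $Q$ that does not contain the top of $P$. Then $P$ contains the top of $Q$, and precedes all other $X'$-cells meeting $Q$. In particular at most $2\Delta$ of the $X'$-cells meet any $X$-cell. Moreover, only the $X$-cell containing the top of $P$ restricts the name of $P$, so a name is always available.
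\end{proof}

The second lemma lets us keep later choices away from most components of $G-N$.

\begin{lemma}\label{prune}
Let $k\ge3$ and let $G$ be $k$-connected. Let $H$ be a $k$-connected induced subgraph whose vertex set is closed under taking ancestors, and let $o\in N\subseteq V(H)$. Then the components of $G-N$ can be divided into \textbf{kept} and \textbf{dropped} ones, and there is $\beta:N\to\{0,1\}$, such that

a) the graph $H'$ obtained from $H$ by deleting the vertices of the dropped components is $k$-connected and meets every kept component,

b) every dropped component is closed under taking descendants, so $V(H')$ is closed under taking ancestors,

c) for at most $5|N|$ kept components $D$ the function $\beta$ is constant on $\partial D$.
\end{lemma}

\begin{proof}
Go through the components of $H-N$ while building a multigraph $\Gamma$ on $N$, initially empty. If the current component has two neighbors $a,b$ that are not joined by $k$ internally disjoint paths in $\Gamma$, then \textit{select} the component and add one such edge $ab$. Select the first component in any case, if there is one.

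The multiplicities in $\Gamma$ are at most $k$. The underlying simple graph has no $(k+1)$-connected subgraph, since the last edge to appear in such a subgraph would not have been added. By Theorem \ref{Ma} it has fewer than $2k|N|$ edges. So at most $2k^2|N|$ components are selected.

Keep the components of $G-N$ that contain a selected component or the parent of a vertex of $N$. There are at most $(2k^2+1)|N|$ of them, and each meets $H'$. A child of a vertex in a dropped component is not in $N$, so it lies in the same component. This proves b).

If $V(H)=N$, then $H'=H$. Otherwise a vertex of the first component retains all its neighbors in $H$, so $H'$ has more than $k$ vertices. Any two neighbors of an unselected component are joined by $k$ internally disjoint paths in $\Gamma$, and hence in $H'$. Thus if $|Z|<k$, the neighbors outside $Z$ of such a component all lie in one component of $H'-Z$. If $H'-Z$ were disconnected, then so would be $H-Z$. This proves a).

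Part c) is trivial if $G-N$ has at most one component. Otherwise every component has at least $k$ neighbors. For a random $\beta$ the expected number in c) is then at most $(2k^2+1)2^{1-k}|N|\le5|N|$.
\end{proof}

\subsection{Proof of Proposition \ref{rounds}}

Put $\Delta=4(C+1)K$, and let $L$ be the least multiple of $M$ with $K^L\ge n$. For $1\le j\le L/M$, the indices $(j-1)M+1,\dots,jM$ form \textit{epoch} $j$.

\medskip

\noindent\textbf{The systems.} We construct the systems backwards. Start with $H_{L/M}=G$, $X_L=\{o\}$ and $U_L=V$. For $j=L/M,\dots,1$ do the following two steps.

$\bullet$ Take the indices $i<L$ of epoch $j$ in decreasing order. Obtain $X_i$ from Lemma \ref{cells} b) with $Y=X_{i+1}\cup U_{i+1}$. Apply (A1) to $A(X_i)$ in $H_j$ to get a system $\cB_i$. Let $U_i$ be its core, together with the set $E_{j+1}$ if $i=jM$. Note that $A(X_i)\subseteq U_i\subseteq V(H_j)$.

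$\bullet$ Let $N_j$ be the union of the sets $U_i$ of epoch $j$. Apply Lemma \ref{prune} to $H_j$ and $N_j$, and call the resulting graph and function $H_{j-1}$ and $\beta_j$. From each component counted in part c), choose a \textit{representative} in $H_{j-1}$. Apply (A2) in $H_{j-1}$ to $N_j$ together with the representatives. Call the system $\cC_j$ and its core $E_j$.

The first step is legitimate. Indeed, $A(X_i)$ consists of ancestors of vertices of $U_{i+1}$, and $V(H_j)$ contains $U_{i+1}$ and is closed under taking ancestors.

We claim that $|X_i\cup U_i|\le4(C+1)K^i$ for $1\le i\le L$. This holds for $i=L$. If it holds for all indices above $i$, then $|X_i|\le1+K^i\le2K^i$. So $X_i$ and the core of $\cB_i$ together have at most $2(C+1)K^i$ vertices. Moreover, if $i=(j-1)M$, then
$$|E_j|\le\frac{6|N_j|}R+C\le\frac{24M(C+1)K^{jM}}{24MK^M}+C=(C+1)K^i+C.$$
This completes the induction. The same estimate shows that $E:=E_1$ has at most $2C+1$ vertices.

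Put $X_0=\{o\}$. Then for all $1\le i\le L$, each $X_{i-1}$-cell contains fewer than $2\Delta$ vertices of $X_i\cup U_i$. Since $H_{j-1}$ contains $N_1,\dots,N_j$, we also have:
\begin{equation}\label{avoid}
\text{a dropped component of $G-N_j$ is disjoint from }N_1\cup\dots\cup N_j.
\end{equation}

\noindent\textbf{The initial blocks.} A \textit{block} is an element of $\Z_q^M$. It is \textit{regular} if its coordinates sum to zero. There are $q^{M-1}\ge2\Delta$ regular blocks. For $1\le i<L$, use them as the names in Lemma \ref{cells} c) with $X=X_{i-1}$ and $X'=X_i$. Initially, let $w_i(v)$ be the name of the $X_i$-cell of $v$. By induction, $w_1(v),\dots,w_i(v)$ determine this cell.

The \textit{level} $\ell(v)$ is the least $i$ with $v\in U_i$. In each $X_{i-1}$-cell, number the vertices of level $i$ by distinct \textit{serial numbers} from $\{1,\dots,2\Delta\}$. Then
\begin{equation}\label{det}
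\text{$v$ is determined by its level, its serial number and its initial blocks $w_i(v)$, $i<\ell(v)$.}
\end{equation}

\noindent\textbf{Statuses and markings.} Now we go through the epochs forwards, and change some blocks on the way. In epoch $j$, a vertex of $N_j$ is \textit{new} if its level belongs to epoch $j$, and \textit{old} otherwise. The \textit{color} of a new vertex $a$ consists of its level, its serial number, $\beta_j(a)$, and the \textit{checksum} $\sum_{i<\ell(a)}w_i(a)\in\Z_q^M$ of its current blocks. There are at most $4M\Delta q^M\le q^{2M}$ colors in an epoch, so we regard them as elements of $\Z_q^{2M}$.

Every vertex receives a \textit{status} for epoch $j$, which is a pair of elements of $\Z_q^{2M}$. Fix a pair $\bot$ whose two entries are different. A new vertex of color $c$ gets $(c,c)$, and an old vertex gets $\bot$. All vertices of a component $D$ of $G-N_j$ get the same status, by the first rule that applies.

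$\bullet_1$ If $D$ has an old neighbor or contains a representative of epoch $j$, the status is $\bot$.

$\bullet_2$ If $D$ has neighbors of different colors, choose two such colors $c,c'$. The status is $(c,c')$.

$\bullet_3$ Otherwise all neighbors of $D$ are new and have the same color $c$. The status is $(c,c)$, and we call $D$ \textit{bad}.

For a bad component $D$, the function $\beta_j$ is constant on $\partial D$ and there is no representative in $D$. So $D$ is dropped. Let $\ell(D)$ be the common level of its neighbors. Let $p(D)$ be the largest $p<\ell(D)$ such that the current $w_p$ is not constant on $\partial D$. For this $p$, choose $a,b\in\partial D$ and a coordinate in which $w_p(a)$ and $w_p(b)$ differ. Take $w_p(a)$, replace this coordinate by that of $w_p(b)$, and make the result the new value of $w_p$ on all of $D$. We say that $D$ is \textit{marked at position} $p(D)$. In epoch $j$ we mark all bad components. These markings do not interfere with each other.

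\begin{clm}\label{mark} Let $D$ be a bad component.

a) Just before the marking, $\sum_{i<\ell(D)}w_i(z)$ is the same for all $z\in D$ and equals the checksum in the status of $D$.

b) The position $p=p(D)$ exists.

c) The block $w_p$ has not been changed earlier on any vertex of $D\cup\partial D$, and its new value on $D$ is not regular.

d) After the marking, each of $w_p,\dots,w_{\ell(D)-1}$ is constant on $D$, and none of them is changed on a vertex of $D$ again.
\end{clm}

\begin{proof}[Proof of Claim \ref{mark}]
We use induction on the epoch $j$ of $D$. The set $D\cup\partial D$ is connected. It avoids $N_1,\dots,N_{j-1}$, by \eqref{avoid} and because the neighbors of $D$ are new. Hence
\begin{equation}\label{nest}
\text{a bad component of an earlier epoch contains $D\cup\partial D$ or is disjoint from it.}
\end{equation}

For $z\in D$ let $a(z)\in\partial D$ be its nearest ancestor outside $D$. All vertices on the tree path from $z$ to $a(z)$ have level at least $\ell(D)$. So for $i<\ell(D)$ none of them lies in $A(X_i)$. By Lemma \ref{cells} a), initially
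\begin{equation}\label{inherit}
w_i(z)=w_i(a(z))\quad\text{for all }i<\ell(D).
\end{equation}
By \eqref{nest}, the earlier markings preserve \eqref{inherit}. This proves a). It follows that a marking can be \textit{undone}: its position, the status and the blocks below $\ell(D)$ after the marking determine the overwritten block.

We have $|\partial D|\ge2$, since $G$ is $k$-connected and $H_{j-1}$ has more than $k$ vertices, all outside $D$. By \eqref{nest}, the vertices of $\partial D$ have undergone the same markings. If two of them had the same current blocks below $\ell(D)$, then undoing these markings in reverse order would give them the same initial blocks below $\ell(D)$. They also have the same level and serial number, contrary to \eqref{det}. This proves b).

By \eqref{nest}, a block that was changed earlier somewhere in $D\cup\partial D$ is constant on this set, so it is not $w_p$. Thus $w_p(a)$ is regular, and changing one of its coordinates destroys this. This proves c).

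The constancy in d) follows from \eqref{inherit} and the maximality of $p$. By \eqref{nest}, a later bad component that meets $D$ lies in $D$ together with its neighbors. So it is never marked at a position where the blocks are constant on $D$.
\end{proof}

\noindent\textbf{The rounds.} For each $i<L$ we take the $M$ coordinates of the final $w_i$ as labelings, each with the system $\cB_i$. For each epoch $j$ we take the $4M$ coordinates of the status, each with the system $\cC_j$. Their number is at most
$$\frac LM(M^2+4M)\le\Big(\frac{\log_qn}{M(M-2)}+1\Big)(M^2+4M),$$
as required. We check that they are rounds.

The backbones of $\cC_j$ dominate $N_j$ and the representatives. The status is constant on each component of $G-N_j$. Either the component contains a representative, or each coordinate of its status agrees with that of some neighbor in $N_j$. So the required paths exist.

Suppose next that $w_i(v)$ is never changed. Bad components are closed under taking descendants, so the same holds for all ancestors of $v$. Walk up the tree from $v$ to the first vertex that is the root or has its parent in $A(X_i)$. By Lemma \ref{cells} a), $w_i$ is constant on this path, and its end is dominated by all backbones of $\cB_i$.

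Suppose finally that $w_i(v)$ is changed when $D$ is marked. By Claim \ref{mark} d), the final $w_i$ is constant on $D$. Each of its coordinates was copied from a vertex of $\partial D$. The block $w_i$ of that vertex is never changed, by Claim \ref{mark} c) and \eqref{avoid}. So we can walk through $D$ to that vertex and continue as in the previous case.

\medskip

\noindent\textbf{Splitting.} Let $y,z\notin E$ with $\ell:=\ell(y)\le\ell(z)$, and let $\ell$ belong to epoch $j$. Neither vertex lies in the core of $\cB_i$ for $i<\ell$, or in $E_1\cup\dots\cup E_j$. Suppose that no round splits them. Then their final blocks below $\ell$ agree, and so do their statuses in epochs $1,\dots,j$. We show that $y=z$.

In an epoch $j'<j$ both vertices lie outside $N_{j'}$. Such a vertex is marked in epoch $j'$ if and only if the two entries of its status are equal. So before epoch $j$ the vertices $y$ and $z$ are marked in the same epochs, say $g$ times. The statuses show that these markings have the same checksums and the same levels $\ell_1<\dots<\ell_g<\ell$. By \eqref{avoid}, $y$ is never marked again. Hence by Claim \ref{mark}, exactly $g$ of its final blocks below $\ell$ are not regular.

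In epoch $j$ the status of $z$ is $(c,c)$, where $c$ is the color of $y$. If $z$ were in a bad component of this epoch, it would be marked once more at a position below $\ell$. It would then have more than $g$ non-regular blocks there, which is impossible. So $z$ is new and has color $c$. In particular it has the same level and serial number as $y$, and it is marked exactly $g$ times.

For either vertex, Claim \ref{mark} d) shows that the position of the $r$th marking is the largest position below $\ell_r$ that carries a non-regular final block and was not used by the first $r-1$ markings. Thus the positions of the markings are the same for $y$ and $z$. Undoing the markings in reverse order, we find that their initial blocks below $\ell$ agree. Now \eqref{det} gives $y=z$. This completes the proof of Proposition \ref{rounds}. \qed

\section{Model 1 and Model 2}

In both proofs we apply Proposition \ref{rounds}, and we ask $\{e\}$ and $V\setminus\{e\}$ for every $e\in E$. These sets are connected. Every vertex lies in one of the two, and both separate $e$ from all other vertices. So it remains to deal with pairs $y\neq z$ that are split by a round.

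\begin{proof}[Proof of Theorem \ref{three}]
Use Proposition \ref{rounds} with $k=M=3$, $C=4$, $q=40$, and with $t$ and $h=t-1$ from Proposition \ref{adm} b). For every round $(\cB,f)$, every $B\in\cB$ and every $\alpha\in\Z_q$, ask
$$B\cup\{v:f(v)\ne\alpha\}.$$
These are $O(\log n)$ connected sets. Let $x$ be any vertex, and let the round $(\cB,f)$ split $y$ and $z$. By symmetry we may assume $f(x)\ne f(y)$. As $y$ is not in the core, some $B\in\cB$ omits it. The query with this $B$ and $\alpha=f(y)$ contains $x$ and $z$, but not $y$.
\end{proof}

For the sharp bound we concatenate an optimal family for a small complete graph with a Reed--Solomon code, as in the construction of Kautz and Singleton \cite{KS}.

\begin{proof}[Proof of Theorem \ref{sharp}]
Since $m_i(G)\ge m_i(K_n)$ and $n>k$, the lower bounds follow from $m_0(K_n)=\lceil\log_2n\rceil$ and \eqref{complete} when $k$ is large.

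Let $t\ge7$, let $r\ge8(t+2)$ be a prime, and put $M=t$, $C=t+1$, $h=3$ and $q=r^{t-6}$. By Proposition \ref{adm} a), we can use Proposition \ref{rounds} with some $k$ that depends only on $t$ and $r$. Evaluating the polynomials of degree less than $t-6$ over $\mathbb F_r$ at $t$ distinct points gives $q$ words, any two of which differ in at least 7 coordinates. Denote them by $(\varphi_1(\alpha),\dots,\varphi_t(\alpha))$, $\alpha\in\Z_q$.

Let $\cF$ be a family of $m_2(K_r)$ subsets of $\mathbb F_r$ that solves Model 2 on the complete graph. For every round with backbones $B_1,\dots,B_t$ and labeling $f$, every $1\le s\le t$ and every $F\in\cF$, ask the connected set
$$B_s\cup\{v:\varphi_s(f(v))\in F\}.$$

Let $x$ be any vertex, and consider a round that splits $y$ and $z$. At most 6 backbones contain $y$ or $z$. So there is $s$ with $y,z\notin B_s$ and $\varphi_s(f(y))\ne\varphi_s(f(z))$. Some $F\in\cF$ contains $\varphi_s(f(x))$ and exactly one of these two values. The corresponding query contains $x$ and exactly one of $y,z$. Therefore
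$$m_2(G)\le\frac t{t-6}\cdot\frac{t+4}{t-2}\cdot\frac{m_2(K_r)}{\log_{3/2}r}\cdot\log_{3/2}n+O_{t,r}(1).$$
By \eqref{complete} we can choose $t$ and then $r$ so that the coefficient of $\log_{3/2}n$ is at most $1+\varepsilon/2$. Requiring a larger connectivity forces $n$ to be large enough to absorb the additive term.

For Model 1, let $\cF$ be a completely separating family of size $m_1(K_r)$. The same argument with $x=y$ gives $m_1(G)\le(1+\varepsilon)\log_2n$.
\end{proof}

\section{Concluding remarks}

$\bullet$ The largest value of $m_2(G)$ over $k$-connected graphs on $n$ vertices is $\Theta(n)$ for $k=1,2$ and $\Theta(\log n)$ for every fixed $k\ge3$. We determined the leading constant only in the limit $k\to\infty$. We do not know whether $m_2(G)=(1+o(1))\log_{3/2}n$ holds for all 3-connected graphs, or even for all $k$-connected graphs with one fixed $k$.

$\bullet$ Our constant in Theorem \ref{three} is very large, and our $k$ in Theorem \ref{sharp} grows quickly as $\varepsilon\to0$. Practical monitoring would require much better values.

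$\bullet$ All our results concern a single defective and error-free answers. The decoding of the markings relies on both assumptions.

$\bullet$ Models 3' and 4 of \cite{GV} ask that the defective stay hidden from individual elements. A backbone reveals an answer to many additional vertices, so these models seem to need different constructions on sparse graphs.

\end{document}
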